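# How Much Fairness Does a Probing Scheduler Need in Order to Learn?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A fair scheduler eventually returns to the users it has neglected, so it may learn their channels without exploring on purpose. This paper measures that effect for the joint learning, probing and scheduling scheme of Zhou, Fan and Guo, extended to α-fair utilities. There are $K\ge2$ users, a probe takes a fraction $\beta<1/2$ of a slot, and each channel is sampled $m$ times at the start. The rates are independent scaled copies of one smooth fading variable with full support, finite fourth moment and diversity order $\gamma$. Let $\nu=\alpha\gamma m$ if $K\beta\ge1$, and $\nu=\alpha\gamma m+m/(K-1)$ otherwise. Over a compact range of mean rates, the worst-case regret after $n$ slots is shown to be $\Theta(n^{1-\nu})$ if $\nu<1$ and $\Theta(\ln n)$ if $\nu\ge1$. No scheme improves on the logarithmic order. For exponential rates, one initial sample and $K\beta\ge1$, proportional fairness is therefore exactly the least fairness that learns at the optimal rate, although a user's wait for its first transmission then has infinite mean. The common fading law is essential: without it, every scheme has worst-case regret $\Omega(\sqrt n)$ for $K\ge3$.

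## I. Introduction

Opportunistic scheduling requires channel measurements, and each measurement shortens the transmission that follows. Zhou, Fan and Guo [1] studied this tradeoff under proportional fairness (PF). Their scheduler ranks users by mean rate divided by throughput, probes them in that order, and stops by a one-stage look-ahead rule. When the statistics are unknown, it replaces expectations by sample averages. It uses no confidence bonus and no forced exploration after initialization. They argue informally, with support from simulations, that this is harmless because a neglected user's priority keeps rising.

In an ordinary bandit problem, such a greedy rule has linear regret [2]. Any success here must come from the fairness objective or from the probing mechanism. We ask two questions: 1) how much fairness, on the α-fair scale of [3], is needed for the greedy scheduler to learn as fast as any scheme can? and 2) how much is lost with less?

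Earlier work treats other forms of feedback or adds exploration. When all current rates are seen for free, gradient scheduling is asymptotically optimal [4]. Neely proved a cumulative gap of $O(\ln n)$ for smooth utilities, with a matching converse [5], [6]. Yang, Kumar and Kroer [7] obtained polylogarithmic regret for greedy allocation under the welfare functions used here, again with all current values revealed. With partial feedback, Berthet and Perchet [8] used confidence bounds to obtain $O(\ln^2 n)$ for smooth, strongly convex losses of the frequencies of finitely many actions, with an interior optimum. Bounds of order $\sqrt n$, up to logarithms, are known for Nash welfare [9] and Pandora's box [10] under bandit feedback. Probing has also been studied with forced exploration [11] and with a per-round fairness objective [12].

It is known that diverse contexts can replace exploration [13]. It is also known that a few unlucky initial samples can determine the order of regret in sequential estimation [14] and Thompson sampling [15]. We are not aware of a regret bound for the scheme of [1], or of a threshold in the fairness parameter for learning without exploration. The paper is organized as follows.

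- Section II gives the model and assumptions, and Section III solves the one-slot problem.
- Section IV determines the order of the greedy scheduler's worst-case regret for every $\alpha>0$. It also proves a logarithmic lower bound for all schemes.
- Section V shows that logarithmic worst-case regret is impossible for $K\ge3$ if the users' fading laws may differ in shape.
- Section VI evaluates the threshold in examples, including the setting simulated in [1].

## II. The Network Model

There are $K\ge2$ saturated users. Probing user $k$ in slot $t$ reveals its rate $R_k(t)$ and takes a fraction $\beta\in(0,1/2)$ of the slot. Put
$$d_j=1-j\beta,\qquad L=\max\{j\le K:d_j>0\}.$$
Thus $L\ge2$, and $L=K$ exactly when $K\beta<1$.

A *rule* for one slot adaptively probes $J\in\{1,\dots,L\}$ distinct users and serves one of them. The served user receives $B_k(t)=d_JR_k(t)$, and the others receive zero. A *scheme* chooses each slot's rule from past observations and a random seed. Before slot 1 it is given $m\ge1$ independent *pilot* samples of each channel. The throughput is $\mathbf T(n)=n^{-1}\sum_{t\le n}\mathbf B(t)$.

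The first assumption is the homogeneous rate assumption of [1].

*(A1)* $R_k(t)=r_kX_k(t)$, where the $X_k(t)$ are i.i.d. copies of a unit-mean variable $X>0$ with distribution function $F$. The means satisfy $\mathbf r\in[r_-,r_+]^K$, where $0<r_-<r_+$.

*(A2)* $\mathbb EX^4<\infty$, and $\ln X$ has a positive $C^1$ density $g$ on $\mathbb R$ with $\int (g')^2/g<\infty$.

*(A3)* For some $\gamma>0$, the ratio $F(x)/x^\gamma$ is bounded above and away from zero on $(0,1]$.

Exponential rates satisfy these assumptions with $\gamma=1$. So do gamma rates of any shape $\gamma$, which model Nakagami fading at low SNR. By (A2), $g\le\int|g'|<\infty$, and the density $f$ of $X$ is positive and continuous on $(0,\infty)$.

Below, $c$ and $C$ are positive constants that may change between occurrences. They may depend on the fixed parameters of the model and algorithm, including $K$ and $F$, but not on $\mathbf r$ or time. Bounds in $n$ are asserted for all large $n$. Products and powers of vectors are coordinatewise.

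Let $\mathcal V$ be the closure of the set of mean service vectors of randomized rules. It is compact and convex. Write $H(\mathbf w)=\max_{\mathbf x\in\mathcal V}\mathbf w\cdot\mathbf x$. For $\alpha>0$, we express the α-fair utility in units of rate:
$$W(\mathbf x)=\Big(\frac1K\sum_kx_k^{1-\alpha}\Big)^{1/(1-\alpha)}.$$
For $\alpha=1$, the PF case, $W$ is the geometric mean. Let $\mathbf T^*$ be the unique maximizer of $W$ on $\mathcal V$. The *regret* is
$$\mathrm{Reg}(n)=n\big[W(\mathbf T^*)-\mathbb EW(\mathbf T(n))\big].$$

The coordinates of $\mathbf T^*$ are positive, because the marginal utility $x^{-\alpha}$ is infinite at zero. With $\mathbf w^*=(\mathbf T^*)^{-\alpha}$, optimality gives
$$\mathbf w^*\cdot\mathbf T^*=H(\mathbf w^*)\ge d_1r_kw_k^*.$$
For $\alpha\le1$ the left side is bounded. For $\alpha>1$ it is at most $KT_k^*w_k^*$ when $T_k^*$ is the smallest coordinate. In both cases $c\le T_k^*\le r_+$ for all $k$.

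The vector $\mathbf p=\nabla W(\mathbf T^*)$ is a positive multiple of $\mathbf w^*$. The function $Q(\mathbf x)=\mathbf p\cdot\mathbf x-W(\mathbf x)$ is nonnegative on $\mathbb R_+^K$ and vanishes only on the ray through $\mathbf T^*$. Moreover,
$$Q(\mathbf x)\le C|\mathbf x-\mathbf T^*|^2,\qquad Q(\mathbf x)\ge c|\mathbf x|\ \text{ if some }x_k=0. \tag{1}$$
The first bound follows from Taylor's formula near $\mathbf T^*$ and from $Q\le\mathbf p\cdot\mathbf x$ elsewhere. The second follows from homogeneity and compactness.

Let $\mathcal F_t$ be the history through slot $t$, including the seed, and let $\mathbf b_t=\mathbb E[\mathbf B(t+1)\mid\mathcal F_t]$. Every scheme satisfies
$$\mathrm{Reg}(n)=\sum_{t=0}^{n-1}\mathbb E\big[\mathbf p\cdot(\mathbf T^*-\mathbf b_t)\big]+n\,\mathbb EQ(\mathbf T(n)), \tag{2}$$
and all terms are nonnegative. If the statistics are known, repeating a rule whose mean is within $1/n$ of $\mathbf T^*$ gives bounded regret.

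## III. Probing and Scheduling with Known Statistics

For $1\le j<L$, let $v_j$ solve $\beta v=d_{j+1}\mathbb E(X-v)^+$, and put $v_L=0$. These are the static thresholds of [1], and $v_1>\dots>v_L$.

Fix positive weights $\mathbf w$ and number the users so that $w_kr_k$ is nonincreasing. Put
$$Y_k=w_kR_k,\qquad Z_j=\max_{i\le j}Y_i,\qquad z_j=w_{j+1}r_{j+1}v_j\ \ (j<L),\qquad z_L=0.$$

**Lemma 1.** *The value $H(\mathbf w)$ is attained by probing in this order, stopping at the first $j$ with $Z_j\ge z_j$, and serving the probed user with the largest $Y_k$. For any stopping time $J$ along this order, let $\mathcal D_j$ be the event that stage $j$ is reached and the decision there disagrees with the test $Z_j\ge z_j$. Then*
$$\beta\sum_{j<L}\mathbb E\big[|Z_j-z_j|;\mathcal D_j\big]\le H(\mathbf w)-\mathbb E[d_JZ_J]\le\sum_{j<L}\mathbb E\big[|Z_j-z_j|;\mathcal D_j\big]. \tag{3}$$

*Proof:* See Appendix A.

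This is the rule of [1], and related structural results appear in [16]. We give a proof because we need both optimality among adaptive orders and the estimate (3).

## IV. Learning Without Exploration

### A. The Algorithm

Fix an initial credit $s_0>0$, and let $S_k(t)=s_0+\sum_{i\le t}B_k(i)$. Write $\hat{\mathbb E}$ for the average over a user's samples collected before the current slot.

**Algorithm 1.** In slot $t+1$:

1. Set $w_k=S_k(t)^{-\alpha}$. Sort the users as $k_1,\dots,k_K$ by decreasing *index* $I_k=w_k\hat{\mathbb E}R_k$.
2. Probe in this order. If $z$ is the largest weighted rate found in $j$ probes, stop when $j=L$ or
$$\beta z\ge d_{j+1}\hat{\mathbb E}\big(w_{k_{j+1}}R_{k_{j+1}}-z\big)^+. \tag{4}$$
3. Serve the probed user with the largest weighted rate, and store all new samples.

Multiplying all weights by one constant changes no decision. Hence for $\alpha=m=1$ and $s_0=\lceil\beta K\rceil$ this is the scheme JLPS-PF of [1], with time counted from the end of initialization. Step 3 follows the reward function of [1], whose pseudocode names the last probed user instead.

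Define
$$\delta=\begin{cases}0,&K\beta\ge1,\\ m/(K-1),&K\beta<1,\end{cases}\qquad \nu=\alpha\gamma m+\delta,\qquad\bar\nu=\min(\nu,1).$$

**Theorem 1.** *Under (A1)–(A3), Algorithm 1 satisfies*
$$\sup_{\mathbf r\in[r_-,r_+]^K}\mathrm{Reg}(n)=\begin{cases}\Theta(n^{1-\nu}),&\nu<1,\\ \Theta(\ln n),&\nu\ge1.\end{cases}$$
*Its worst-case regret is within a constant factor of the best possible if and only if $\nu\ge1$.*

The two terms of $\nu$ correspond to two ways in which an underestimated user gets probed again. Fairness lowers the other indices at rate $n^{-\alpha}$. In addition, if a slot is long enough to probe everyone, a simultaneous fade of the other $K-1$ users carries the search to the end of the list.

Theorem 1 follows from Theorems 2–4 below.

### B. An Upper Bound on the Regret

**Theorem 2.** *Under (A1)–(A3), Algorithm 1 satisfies*
$$\mathrm{Reg}(n)\le C\sum_{t=1}^nt^{-\bar\nu},\qquad \mathbb E|\mathbf T(n)-\mathbf T^*|^2\le Cn^{-\bar\nu},$$
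*and $\mathbf T(n)\to\mathbf T^*$ almost surely.*

The main difficulty is that the mean service vector jumps when the probing order changes. For PF all true indices tie at the optimum, so the algorithm operates at these jumps. Bounding each slot's ordering error by the estimation error would give only $O(\sqrt n)$. We instead absorb the ordering error into a change of weights.

Let $M_k(t)$ be the number of samples of user $k$ after slot $t$. Let $\hat F_k$ be the empirical distribution of these samples divided by $r_k$, and let $\theta_k(t)$ be its mean. Set
$$\varepsilon_t=\max_k\int_0^\infty|\hat F_k(x)-F(x)|\,dx,$$
so that $|\theta_k(t)-1|\le\varepsilon_t$. For a constant $a>0$, let $G_t$ be the event that, for all $k$,
$$S_k(t)/t\in[a,1/a],\qquad M_k(t)/t\in[a,1/a],\qquad\theta_k(t)\in[1/2,2].$$
The proof uses two supporting lemmas.

**Lemma 2.** *For a sufficiently small $a$, we have $\Pr(G_t^c)\le Ct^{-\bar\nu}$ and $\mathbb E[\varepsilon_t^2;G_t]\le C/t$ for all $t\ge1$.*

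*Proof:* See Appendix B.

**Lemma 3.** *On $G_t$, with $\mathbf w=(\mathbf S(t)/t)^{-\alpha}$ and $\boldsymbol\theta=\boldsymbol\theta(t)$,*
$$(\boldsymbol\theta\mathbf w)\cdot\mathbf b_t\ge H(\boldsymbol\theta\mathbf w)-C\varepsilon_t^2.$$

*Proof:* Condition on $\mathcal F_t$. The weights lie in a fixed compact subset of $(0,\infty)^K$, so we may assume that $\varepsilon=\varepsilon_t$ is small. The algorithm sorts users by $\theta_kw_kr_k$. By Lemma 1, this order is exactly optimal for the true channel laws with weights $\boldsymbol\theta\mathbf w$. Use primes for the quantities of Section III under these weights. It remains to bound the losses from stopping and selection.

Test (4) has the form $Z_j\ge\hat z_j$. With $\lambda=w_{j+1}r_{j+1}$, the thresholds $\hat z_j$ and $z_j'$ are the respective zeros of
$$\beta z-d_{j+1}\int(\lambda x-z)^+d\hat F_{j+1}(x),\qquad \beta z-d_{j+1}\mathbb E(\theta_{j+1}\lambda X-z)^+.$$
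These functions have slope at least $\beta$ and differ by at most $2\lambda\varepsilon$. Hence $|\hat z_j-z_j'|\le C\varepsilon$.

Also $|Z_j'-Z_j|\le\varepsilon Z_j$. The tests $Z_j\ge\hat z_j$ and $Z_j'\ge z_j'$ can therefore disagree only if $|Z_j'-z_j'|\le C\varepsilon$. This has probability at most $C\varepsilon$, because $z_j'$ lies in a compact subset of $(0,\infty)$, near which $Z_j'$ has bounded density. By (3),
$$\mathbb E[d_JZ_J']\ge H(\boldsymbol\theta\mathbf w)-C\varepsilon^2.$$

Now suppose the algorithm serves user $i$ while another user $l$ attains $Z_J'$. Then
$$Y_l\le Y_i\le\frac{1+\varepsilon}{1-\varepsilon}Y_l,$$
and the loss is at most $\theta_lY_l-\theta_iY_i\le2\varepsilon Y_l$. Given $Y_l$, the displayed event has probability at most $C\varepsilon$, since $g$ is bounded. Summing over pairs $(i,l)$ bounds the expected selection loss by $C\varepsilon^2$. ∎

*Proof of Theorem 2:* We use a potential whose minimum moves with the estimates. Put $\mathbf x^\theta=\boldsymbol\theta^{1/\alpha}\mathbf T^*$ and
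$$\Phi(\boldsymbol\theta,\mathbf x)=\sum_k\int_{x_k^\theta}^{x_k}\big(w_k^*-\theta_ky^{-\alpha}\big)\,dy .$$
This function is smooth and nonnegative. On compact sets of positive arguments it is strongly convex in $\mathbf x$, with minimum zero at $\mathbf x^\theta$. Writing $D=|\mathbf x-\mathbf x^\theta|$, we have on such sets
$$cD^2\le\Phi\le CD^2,\qquad|\nabla_x\Phi|+|\nabla_\theta\Phi|\le CD,\qquad \Phi-\nabla_x\Phi\cdot(\mathbf x-\mathbf x^\theta)\le-cD^2. \tag{5}$$

Let $A_k=M_k\theta_k$ be the sum of user $k$'s normalized samples, and let $\mathbf N(t)=(\mathbf S(t),\mathbf M(t),\mathbf A(t))$. On $G_t$, the vector $\mathbf N(t)/t$ lies in a fixed compact subset of $(0,\infty)^{3K}$. Choose a smooth cutoff $\chi\ge0$ that equals one near this set and has compact support in $(0,\infty)^{3K}$. Define
$$\varphi(\mathbf x,\boldsymbol\mu,\boldsymbol\sigma)=\chi(\mathbf x,\boldsymbol\mu,\boldsymbol\sigma)\,\Phi(\boldsymbol\sigma/\boldsymbol\mu,\mathbf x),\qquad\Psi_t=t\,\varphi(\mathbf N(t)/t).$$

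The function $(t,\mathbf N)\mapsto t\varphi(\mathbf N/t)$ has bounded gradient and Hessian of order $1/t$. The increments of $\mathbf N$ have bounded conditional second moments. Taylor's formula gives
$$\mathbb E[\Psi_{t+1}-\Psi_t\mid\mathcal F_t]\le\varphi+\nabla\varphi\cdot\Big(\mathbb E[\mathbf N(t+1)-\mathbf N(t)\mid\mathcal F_t]-\frac{\mathbf N(t)}t\Big)+\frac Ct. \tag{6}$$
The right side is always at most $C$.

Let $\pi_k$ be the conditional probability that user $k$ is probed in slot $t+1$. A probe is chosen before its outcome is seen, so both $M_k$ and $A_k$ have mean increment $\pi_k$. On $G_t$, with $\mathbf x=\mathbf S(t)/t$, the right side of (6) therefore equals
$$\Phi+\nabla_x\Phi\cdot(\mathbf b_t-\mathbf x)+\sum_k\frac{\partial\Phi}{\partial\theta_k}\,\frac{\pi_k(1-\theta_k)}{M_k/t}+\frac Ct. \tag{7}$$
By (5), the sum is at most $CD\varepsilon_t$. Split
$$\mathbf b_t-\mathbf x=(\mathbf b_t-\mathbf T^*)+(\mathbf T^*-\mathbf x^\theta)-(\mathbf x-\mathbf x^\theta).$$
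The middle part contributes at most $CD\varepsilon_t$ to (7). The last part, together with $\Phi$, contributes at most $-cD^2$.

For the first part, put $\rho_t=\mathbf w^*\cdot(\mathbf T^*-\mathbf b_t)\ge0$. Since $\nabla_x\Phi=\mathbf w^*-\boldsymbol\theta\mathbf w$ and $\mathbf T^*\in\mathcal V$, Lemma 3 gives
$$\nabla_x\Phi\cdot(\mathbf b_t-\mathbf T^*)\le-\rho_t+C\varepsilon_t^2.$$
After absorbing $CD\varepsilon_t$ into the two square terms, (7) is at most
$$-\rho_t-c\Psi_t/t+C(\varepsilon_t^2+1/t).$$

Outside $G_t$, both $\rho_t$ and $\Psi_t/t$ are bounded. Lemma 2 now yields, with $0<c<1$,
$$\mathbb E\Psi_{t+1}\le(1-c/t)\,\mathbb E\Psi_t-\mathbb E\rho_t+Ct^{-\bar\nu}.$$
Induction gives $\mathbb E\Psi_n\le Cn^{1-\bar\nu}$, and summation gives $\sum_{t<n}\mathbb E\rho_t\le C\sum_{t=1}^nt^{-\bar\nu}$.

On $G_n$, (5) implies $|\mathbf T(n)-\mathbf T^*|^2\le C(\Psi_n/n+\varepsilon_n^2+n^{-2})$. On its complement, the squared distance is at most $C+C(\bar X-1)^2$, where $\bar X$ is the average of all $Kn$ normalized rates. This proves the mean square bound. The regret bound follows from (1) and (2).

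Finally, the mean square errors are summable along $n_j=\lceil j^{2/\bar\nu}\rceil$, so $\mathbf T(n_j)\to\mathbf T^*$ almost surely. Since $nT_k(n)$ is nondecreasing and $n_{j+1}/n_j\to1$, the whole sequence converges. ∎

### C. The Probability of Starvation

**Theorem 3.** *Assume (A1)–(A3). Under Algorithm 1, for every $\mathbf r$, any given user remains unprobed in slots $1,\dots,n$ with probability at least $cn^{-\nu}$. Moreover, $\mathrm{Reg}(n)\ge cn^{1-\nu}$. If $\nu\le1$, each user's wait for its first transmission has infinite mean.*

*Proof:* Consider user $K$, and let $y=c_0n^{-\nu/(\gamma m)}\le c_0n^{-\alpha}$ for a small constant $c_0$. By (A3), all its normalized pilots are at most $y$ with probability at least $cn^{-\nu}$. Condition on this event.

By the strong law of large numbers, there is a constant $\Lambda$ such that, with probability at least $3/4$, every other user has $\theta_i(t)\in[1/\Lambda,\Lambda]$ for all $t$. In that case $S_i(t)\le s_0+r_+\Lambda(m+n)$ for $t\le n$. The weights and indices of these users are then at least $cn^{-\alpha}$. Until user $K$ is probed, its index is at most $Cy$. For small $c_0$ it therefore stays last in the order.

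If $K\beta\ge1$, the last user cannot be reached.

If $K\beta<1$, the right side of (4) at stage $K-1$ vanishes once $z\ge Cy$. User $K$ can thus be reached only in a slot where
$$X_i(t)\le Cyn^\alpha=Cc_0\,n^{-1/(\gamma(K-1))}\quad\text{for all }i<K.$$
By (A3) and a union bound, such a slot occurs among the first $n$ with probability at most $Cc_0^{\gamma(K-1)}$. Choose $c_0$ so that this is at most $1/4$.

Every slot delivers at least $d_Lr_-\min_kX_k(t)$ in total. Hence $|\mathbf T(n)|\ge c$ with conditional probability at least $3/4$. Altogether, with unconditional probability at least $cn^{-\nu}$, user $K$ is unprobed and $|\mathbf T(n)|\ge c$. On this event $Q(\mathbf T(n))\ge c$ by (1), and (2) gives the regret bound. The last claim follows because $\sum_n n^{-\nu}$ diverges for $\nu\le1$. ∎

### D. On the Optimality of the Logarithmic Rate

The next proof reduces scheduling to estimation, as Neely [6] did for a different system. Here the quantity to be estimated is the first stopping threshold.

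**Theorem 4.** *Under (A1) and (A2), every scheme has $\sup_{\mathbf r}\mathrm{Reg}(n)\ge c\ln n$. This holds even if the scheme knows $F$ and knows that all mean rates are equal.*

*Proof:* Let all means equal $r$. By symmetry, $\mathbf p=\mathbf 1/K$. Let $\ell(\Gamma,r)$ be the amount by which the expected total service of a rule $\Gamma$ falls short of $H(\mathbf 1)$. Conditional on the seed, the rule is deterministic. Let $\mathcal S$ be the set of first observations at which it stops.

The users are identically distributed, so we may number them in the order probed. By (3),
$$\ell(\Gamma,r)\ge\beta\int_{\mathcal S\triangle[rv_1,\infty)}|x-rv_1|\,\frac{f(x/r)}r\,dx .$$
For each $x$ in the middle third of $[rv_1,(r+h)v_1]$, the decision is wrong under either $r$ or $r+h$. Thus, for $r_-\le r<r+h\le r_+$,
$$\ell(\Gamma,r)+\ell(\Gamma,r+h)\ge ch^2. \tag{8}$$

By (A2), $\sqrt g$ has a square-integrable derivative. The Hellinger affinity of the laws of $rX$ and $(r+h)X$ is therefore at least $1-Ch^2$. The rule $\Gamma_t$ for slot $t+1$ is a function of the seed and $K(m+t)$ independent rates. Denote their joint law by $P_r$. For $h=c_0/\sqrt t$ with $c_0$ small, Le Cam's inequality [17, Ch. 2] gives
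$$\int\min(dP_r,dP_{r+h})\ge\frac12\Big(\int\sqrt{dP_r\,dP_{r+h}}\Big)^2\ge c.$$
Together with (8), this shows that $\mathbb E_r\ell(\Gamma_t,r)+\mathbb E_{r+h}\ell(\Gamma_t,r+h)\ge c/t$. Integrate over $r\in[r_-,r_+-h]$ and sum over $t$. By (2), $\int_{r_-}^{r_+}\mathrm{Reg}(n)\,dr\ge c\ln n$. ∎

## V. The Role of the Homogeneous Rate Assumption

Lemma 3 relies on the fact that an error in a user's scale is equivalent to a change of its weight. Differences in shape cannot in general be absorbed this way, and they change the order of the regret.

**Theorem 5.** *Let $K\ge3$ and $\alpha>0$, and let $f$ be the density of a unit-mean variable satisfying (A2). There are a constant $c_0>0$ and a bounded function $\eta$, with compact support in $(0,\infty)$ and $\int\eta=0$, for which the following holds. In system $P_\epsilon$, let the rates be independent, with densities $f+\epsilon\eta$ for user 1, $f-\epsilon\eta$ for user 2, and $f$ for the others. Then every scheme has $\mathrm{Reg}(n)\ge c\sqrt n$ in at least one of the two systems with $\epsilon=\pm c_0/\sqrt n$.*

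*Proof:* In $P_0$, write $H=H(\mathbf 1)$ and consider the rule of Lemma 1 with unit weights. Let $b_j$ be the mean service of position $j$ in the order, and let $q_j$ be the probability of reaching that position. Both vanish for $j>L$. Let $\tau_j(x)$ be the expected total service given that position $j$ has rate $x$, and put $a_j=\int\tau_j\eta$.

We first choose $\eta$ so that $\mathbf a\notin\mathrm{span}(\mathbf 1,\mathbf b)$. There are two candidates, both with integral zero.

- For $x>v_1$, we have $\tau_j(x)=\text{const}+d_jq_jx$. An $\eta$ supported there with $\int x\eta=1$ gives $a_1=d_1>d_2F(v_1)=a_2$.
- For $v_2<x<v_1$, both $\tau_1$ and $\tau_2$ equal $d_2\mathbb E\max(x,X)$ up to additive constants. This function is strictly convex, while $\tau_j$ is affine for $j\ge3$. A suitable $\eta$ supported there with $\int x\eta=0$ gives $\mathbf a=(1,1,0,\dots,0)$.

For $K\ge3$, these two vectors and $\mathbf 1$ are linearly independent, so one candidate works. Fix $\mathbf y$ with $\mathbf y\cdot\mathbf 1=\mathbf y\cdot\mathbf b=0$, $\mathbf y\cdot\mathbf a>0$ and $|y_j|\le1/K$.

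Let $\boldsymbol\sigma=(1,-1,0,\dots,0)$. The matrix with entries $1/K+\mathrm{sgn}(\epsilon)\sigma_ky_j$ is doubly stochastic. By Birkhoff's theorem, some random order puts user $k$ in position $j$ with these probabilities. Use it with the thresholds $v_j$.

In $P_0$, this rule gives every user $H/K$. In $P_\epsilon$, its service vector changes by $O(|\epsilon|)$, and its total is $H+2|\epsilon|\,\mathbf y\cdot\mathbf a+O(\epsilon^2)$. At a point with equal positive coordinates, $W$ agrees with the arithmetic mean to first order. The optimum of $P_\epsilon$ therefore satisfies, for small $|\epsilon|$,
$$KW(\mathbf T_\epsilon^*)\ge H+c|\epsilon|. \tag{9}$$

On the other hand, the expected total service of any rule $\Gamma$ in $P_\epsilon$ has the form $u_\Gamma+\epsilon u_\Gamma'+O(\epsilon^2)$. Here $u_\Gamma\le H$ and $|u_\Gamma'|\le C$, and the remainder is uniform in $\Gamma$. Since $|\eta|\le Cf$, one sample has squared Hellinger distance $O(\epsilon^2)$ between $P_\epsilon$ and $P_{-\epsilon}$. The histories through slot $n$ thus have total variation distance at most $C|\epsilon|\sqrt n$.

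It follows that, in each slot, a scheme's expected total services in the two systems add to at most $2H+C\epsilon^2\sqrt n$. Since $KW(\mathbf x)\le\sum_kx_k$, (9) shows that its two regrets add to at least
$$\frac nK\big(2c|\epsilon|-C\epsilon^2\sqrt n\big).$$
Taking $|\epsilon|=c_0/\sqrt n$ with $c_0$ small completes the proof. ∎

## VI. Numerical Examples

The table evaluates Theorem 1 for exponential rates, one pilot and $\beta=0.1$.

| Users $K$ | $\nu$ | Logarithmic regret exactly when | Regret order at $\alpha=1/2$ |
|---|---|---|---|
| 2 | $\alpha+1$ | $\alpha>0$ | $\ln n$ |
| 3 | $\alpha+1/2$ | $\alpha\ge1/2$ | $\ln n$ |
| 5 | $\alpha+1/4$ | $\alpha\ge3/4$ | $n^{1/4}$ |
| 9 | $\alpha+1/8$ | $\alpha\ge7/8$ | $n^{3/8}$ |
| $\ge10$ | $\alpha$ | $\alpha\ge1$ | $n^{1/2}$ |

The twenty-user PF experiment of [1] has $\nu=1$ exactly. Its scheme has the optimal regret order, yet the mean wait for a first transmission is infinite. In general, $\lceil1/(\alpha\gamma)\rceil$ pilots per user suffice for logarithmic regret, whatever the horizon.

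## VII. Conclusion

Under (A1)–(A3), the greedy α-fair probing scheduler converges to the optimal throughput for every $\alpha>0$. It learns at the optimal logarithmic rate exactly when $\nu\ge1$. Below this threshold, rare but long periods of starvation produce regret of order $n^{1-\nu}$. With three or more users whose fading laws may differ in shape, no scheme has worst-case regret below order $\sqrt n$. The results concern growth in $n$ for a fixed system. We have not determined how the constants depend on $K$, and bounded or discrete rates are outside (A2).

## Appendix A: Proof of Lemma 1

Let $V_j(z;U)$ be the optimal value after $j$ probes, when the best weighted rate is $z$ and the unprobed set is $U$. Then $V_L(z;U)=d_Lz$ and
$$V_j(z;U)=\max\Big\{d_jz,\ \max_{k\in U}\mathbb EV_{j+1}(z\vee Y_k;U\setminus\{k\})\Big\}.$$
By induction, $V_j$ is nondecreasing and $d_j$-Lipschitz in $z$.

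We show by backward induction that the inner maximum is attained by any $i\in U$ with the largest $w_ir_i$. By (A1), $Y_i$ stochastically dominates every $Y_k$ with $k\in U$. This settles $j=L-1$. For $j<L-1$ and $k\ne i$, put
$$V=V_{j+2}(\,\cdot\,;U\setminus\{i,k\}),\qquad \psi_l(x)=\big(d_{j+1}x-\mathbb EV(x\vee Y_l)\big)^+.$$
By the induction hypothesis, probing $k$ next has value
$$\mathbb EV(z\vee Y_i\vee Y_k)+\mathbb E\psi_i(z\vee Y_k).$$
Probing $i$ next has value at least
$$\mathbb EV(z\vee Y_i\vee Y_k)+\mathbb E\psi_k(z\vee Y_i).$$
Stochastic dominance gives $\psi_k\ge\psi_i$, and the Lipschitz bound makes $\psi_i$ nondecreasing. The second value is therefore at least the first.

Now follow the sorted order and omit $U$. The advantage of stopping at stage $j$ is
$$\Delta_j(z)=d_jz-\mathbb EV_{j+1}(z\vee Y_{j+1}),$$
and its difference quotients lie in $[\beta,1]$. Suppose inductively that $V_{j+1}(z)=d_{j+1}z$ for $z\ge z_{j+1}$. Since $z_j\ge z_{j+1}$,
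$$\Delta_j(z_j)=\beta z_j-d_{j+1}\mathbb E(Y_{j+1}-z_j)^+=0.$$
Thus stopping is optimal exactly when $z\ge z_j$, and $\beta|z-z_j|\le|\Delta_j(z)|\le|z-z_j|$. Telescoping the value functions along any stopping time $J$ gives
$$H(\mathbf w)-\mathbb E[d_JZ_J]=\sum_{j<L}\mathbb E\big[|\Delta_j(Z_j)|;\mathcal D_j\big],$$
which proves (3). ∎

## Appendix B: Proof of Lemma 2

It suffices to consider large $t$.

*1) Sample estimates.* Let $\xi_{k,1},\xi_{k,2},\dots$ be the successive normalized samples of user $k$, pilots first. Extend the sequence with independent copies of $X$ if it is finite. These variables are i.i.d., because each probe is chosen before its outcome is seen. Let $\theta_{k,M}$ be the mean of the first $M$, and let $e_{k,M}$ be the $L^1$ distance between their empirical distribution function and $F$.

The process $Me_{k,M}$ is a submartingale. By Minkowski's inequality, its $L^2$ norm is at most $\sqrt M\int\sqrt{F(1-F)}\le C\sqrt M$. For each fixed $a>0$, Doob's inequality gives
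$$\mathbb E\max_{at\le M\le t+m}e_{k,M}^2\le C/t. \tag{10}$$
This proves the second assertion of the lemma.

Since $S_k\le s_0+r_+\sum_{i\le M_k}\xi_{k,i}$, it also shows that, outside an event of probability $O(1/t)$, for all $k$ and all $t'\le t$,
$$S_k(t')\ge at\ \Longrightarrow\ M_k(t')>\Big\lfloor\frac{at}{4r_+}\Big\rfloor\ \text{ and }\ |\theta_k(t')-1|\le\frac12. \tag{11}$$

The fourth moment bound gives $\Pr(\theta_{k,M}>2)\le C/M^2$. For $M\ge m$ and $x>0$, (A3) and the Chernoff lower-tail bound for nonnegative variables give
$$\Pr\big(\theta_{k,M}<\tfrac12,\ \theta_{k,M}\le x\big)\le F(Mx)^m\Pr\Big(\sum_{i=m+1}^M\xi_{k,i}<\frac M2\Big)\le Ce^{-cM}x^{\gamma m}. \tag{12}$$
Here and below, powers of $M$ are absorbed into the exponential.

*2) An induction over users.* Put $\ell=\lfloor t/K\rfloor$. We claim that for each $h\le K$ there is $a_h>0$ such that, with probability $1-O(t^{-\bar\nu})$, at least $h$ users have $S_k(h\ell)\ge a_ht$. The case $h=0$ is trivial, with $a_0=1$.

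Suppose there are $h<K$ such users at time $h\ell$. Call these $h$ users *rich* and the others *poor*, and consider the next $\ell$ slots. In each slot, call the first poor user in the probing order the *candidate*.

A slot is *regular* if all rich users have $\theta_i\le2$ at its start. By (11), all $\ell$ slots are regular except with probability $O(1/t)$. In a regular slot, every rich index is at most $2r_+(a_ht)^{-\alpha}$. Call a regular slot *low*, *middle* or *high* according as the candidate's $\theta$ is below $1/2$, in $[1/2,2]$, or above $2$.

*3) Counting low slots.* Let $N_{k,M}$ count the low slots in which the candidate is $k$ and has $M$ samples. In such a slot $S_k\le CM$, so $I_k\ge c\,\theta_{k,M}M^{-\alpha}$. Set
$$U=\frac{\theta_{k,M}}{C_1(M/t)^\alpha},$$
where $C_1$ is so large that $U\ge1$ puts the candidate first in the order. In that case it is probed, and $N_{k,M}\le1$.

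Suppose $U<1$. If $K\beta\ge1$, we use only $N_{k,M}\le t$.

If $K\beta<1$, the candidate is reached whenever every rich weighted rate is below $d_KI_k$. Indeed, only rich users precede it, and until it is reached the next index is at least $I_k$. The right side of (4) is then at least $d_{j+1}(I_k-z)>\beta z$.

Rich weighted rates are at most $CX_it^{-\alpha}$, and $I_k\ge cUt^{-\alpha}$. By (A3), each counted slot therefore probes the candidate with conditional probability at least
$$F(cU)^h\ge cU^{\gamma(K-1)}.$$
Such a probe ends the count. Given the history up to the arrival of the $M$th sample, the mean of $N_{k,M}$ is thus at most $\min(t,CU^{-\gamma(K-1)})$.

By (12), $\Pr(\theta_{k,M}<1/2,\ U\le y)\le Ce^{-cM}t^{-\alpha\gamma m}y^{\gamma m}$. Integrating tails gives, in both cases,
$$\mathbb EN_{k,M}\le Ce^{-cM}\Big(1+t^{-\alpha\gamma m}\int_0^t\min(1,x^{-\delta})\,dx\Big)\le Ce^{-cM}t^{1-\bar\nu}.$$
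For $\delta\ge1$, the last step uses the boundedness of $t^{-\alpha\gamma m}\ln t$. Sum over $k$ and $M$ and apply Markov's inequality. There are at most $\ell/3$ low slots, except with probability $O(t^{-\bar\nu})$.

*4) Completing the induction.* Let $q=\Pr(X\ge2/\beta)>0$. Choose $a_{h+1}\le a_h$ so small that, for large $t$,
$$\tfrac12r_-a_{h+1}^{-\alpha}>2r_+a_h^{-\alpha},\qquad Ka_{h+1}t<r_-q\ell/6. \tag{13}$$
Suppose no poor user reaches $S_k\ge a_{h+1}t$ by the end of these slots. By the first inequality, the candidate is first in every middle or high slot.

Each pair $(k,M)$ with $\theta_{k,M}>2$ then accounts for at most one high slot. The expected number of such pairs is bounded. Hence there are at most $\ell/3$ high slots, except with probability $O(1/t)$. This leaves at least $\ell/3$ middle slots.

Call a middle slot a *success* if its candidate has $X_k\ge2/\beta$. The number of successes minus $q$ times the number of middle slots is a martingale with variance at most $\ell$. By Chebyshev's inequality, there are at least $q\ell/6$ successes, outside a further event of probability $O(1/t)$.

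In a success, $\beta w_kR_k\ge2w_kr_k\ge I_k$. Since $I_k$ is the largest index, (4) stops the search at the first probe. The candidate receives at least $2d_1r_-/\beta\ge r_-$. The poor users therefore receive at least $r_-q\ell/6$ in total. By (13), one of them reaches $a_{h+1}t$, a contradiction. This proves the claim for $h+1$.

The case $h=K$ gives $S_k(t)\ge a_Kt$ for all $k$, with probability $1-O(t^{-\bar\nu})$. Then (11) bounds $M_k(t)/t$ from below and places $\theta_k(t)$ in $[1/2,2]$. Finally, $M_k(t)\le t+m$, and Chebyshev's inequality gives $S_k(t)\le Ct$ except with probability $O(1/t)$. Thus $\Pr(G_t^c)\le Ct^{-\bar\nu}$ for small $a$. ∎
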